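# The Nested Event Tree Game: When Deterring a Rational Attacker Is a Convex Problem

Claude

*Autonomous unpublished manuscript*

The nested event tree model allocates counterterrorism resources against an attacker who does not optimize, a simplification intended to keep the problem tractable. We study the sequential game on the same tree. The attacker observes the allocation, selects which steps to pursue, and adds effort to each logit. It has linear effort costs, setup costs that are not too small, and no hard budget, and it values the defender's loss at a privately known rate. We prove that minimizing expected loss in this general-sum Bayesian game is a convex problem whenever the survival function of that rate is convex over the range in which attacks can pay. For a logistic rate, this holds when the undefended system is attacked with probability at most one half. For every fixed atomless distribution, we determine the best polynomial-time approximation ratio, up to an arbitrarily small additive error and assuming P ≠ NP. It is the supremum, over the same range, of the ratio of the survival function to its convex envelope. With dedicated countermeasures, fixed consequences, a single budget, and a continuous, strictly decreasing density, we give explicit optimal allocations that are nested in the budget.

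*Key words:* combating terrorism; event trees; Stackelberg games; hidden convexity; hardness of approximation

## 1. Introduction

An event tree describes an attack as a sequence of chance events whose probabilities the defender can lower by spending resources. Sherali et al. (2008) optimized such spending under logit response functions. Lunday et al. (2010) extended the approach to terrorism through their nested event tree optimization (NETO) model, which links capability, intent, vulnerability, and consequences. NETO is nonconvex, and they solved it by branch and bound and by mixed-integer approximation. They considered a defender–attacker game as an alternative but set it aside for tractability, suggesting that games might be used to calibrate the logits.

Whether fixed probabilities can stand in for an intelligent opponent has been a central dispute in terrorism risk analysis (Golany et al. 2009, Ezell et al. 2010, Brown and Cox 2011). Computation has appeared to favor the event tree. In the game, the attacker solves a nonconvex problem of its own, its response jumps as the allocation changes, and its preferences are unknown. We show that under explicit conditions the comparison goes the other way. The game is convex, whereas NETO is hard to approximate even when all of its probabilities are small.

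Several lines of research bear on this question. Zhuang and Bier (2007) characterize equilibria with endogenous attacker effort under complete information, and Bier et al. (2007) study an attacker with private target values. Optimal commitment against a privately informed follower is NP-hard in general (Conitzer and Sandholm 2006) and in security games (Li et al. 2016). Muñoz et al. (2022) develop methods for linear bilevel programs with random follower costs. Convex formulations are known when the defender optimizes the attacker's own objective (Fulkerson and Harding 1977, Abdallah et al. 2020). Yang et al. (2012) obtain convex subproblems for a quantal-response attacker who selects one target. None of these tractability results covers a general-sum game in which a privately informed attacker selects a portfolio of complementary steps and effort levels.

Our starting point is the envelope argument of mechanism design (Myerson 1981), which Mookherjee and Png (1994) applied to deterrence. The closest uses known to us are in information design. Kolotilin et al. (2017) express a sender's payoff as a weighted integral of the utility of a privately informed receiver, and Sawada et al. (2026) give conditions on a density under which a defender's payoff is convex in beliefs. We use the argument to obtain convexity in the allocation, and we show that the resulting algorithm has the best possible ratio.

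We obtain three results for the game of §2. First, we convert it into a zero-sum problem that approximates the defender's risk within a factor $\rho$, which depends only on the distribution of the attacker's motivation over the relevant range. The conversion is exact when the density is nonincreasing there, and it leads to a single-level convex program (Theorems 1 and 2). Second, for dedicated countermeasures, we solve the problem by a priority rule (Theorem 3). Third, we prove that no polynomial-time algorithm improves on $\rho$ unless P = NP (Theorem 4).

We formulate the game in §2 and develop the algorithms in §3. Section 4 proves the lower bound, and §5 discusses limitations and further work.

## 2. Model Formulation

We write $\sigma(u)=1/(1+e^{-u})$ and $t_+=\max\{t,0\}$. For a vector $b$ and an index set $T$, we put $b(T)=\sum_{k\in T}b_k$.

**Sets**

- $k\in E$: the events. A nested event tree has one event for each capability $i$, one for each attack $(i,n)$ on a target $n$, and one for each outcome $(i,n,j)$.
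- $\ell\in\mathcal L$: the paths. Each is a nonempty set of at most three events, all of which must occur to produce a loss. In a nested event tree, $\ell=\{i,(i,n),(i,n,j)\}$.

**Decision Variables**

- $x\in X$: the defender's allocation of all countermeasure and consequence-related resources. The polytope $X$ is defined by $x\ge0$, a budget constraint with positive unit costs, and any availability constraints with nonnegative coefficients. All right-hand sides are positive.
- $T\subseteq E$: the events that the attacker pursues.
- $e_k\ge0$: the attacker's effort on event $k\in T$.

**Parameters**

- $\alpha_k$: the log-odds of a pursued event in the absence of effort and countermeasures.
- $\bar u_k\ge\alpha_k$: the largest attainable log-odds.
- $\beta_k\ge0$: the vector of countermeasure effects on event $k$.
- $\kappa_k>0$ and $\gamma_k>0$: the attacker's setup cost and unit cost of effort.
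- $\delta_\ell>0$ and $h_\ell\ge0$: the unmitigated loss on path $\ell$ and the vector of mitigation effects. We put $W=\sum_\ell\delta_\ell$.
- $\theta$: the attacker's value per unit of loss inflicted, called its *type*. The defender knows only the survival function $G(t)=\Pr(\theta>t)$, which is assumed continuous.

An event that is not pursued has probability $p_k=0$. For a pursued event,

$$p_k=\sigma(u_k),\qquad u_k=\alpha_k-\beta_k\cdot x+e_k\le\bar u_k. \tag{1}$$

This is the logit relationship of NETO with attacker effort added, as in the difference-form contest of Hirshleifer (1989). The expected damage and the attacker's cost are

$$D=\sum_{\ell\in\mathcal L}\delta_\ell e^{-h_\ell\cdot x}\prod_{k\in\ell}p_k,\qquad K=\sum_{k\in T}(\kappa_k+\gamma_ke_k). \tag{2}$$

After observing $x$, the attacker maximizes $\theta D-K$. A maximizer exists by compactness. Let $D^*(x,\theta)$ be the damage it causes. The *nested event tree game* is

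$$\text{(NETG):}\qquad R^*=\inf_{x\in X}R(x),\qquad R(x)=\mathbb E\,[D^*(x,\theta)]. \tag{3}$$

We will see that the resolution of ties does not affect $R$. The game is not zero-sum, because the defender gains nothing from the attacker's expenditure.

Throughout, we assume the *setup condition*

$$\kappa_k\,(1-\sigma(\alpha_k))\ge\gamma_k\qquad\forall k\in E. \tag{4}$$

If $\sigma(\alpha_k)\le1/2$, it suffices that starting an operation costs as much as two units of effort.

We also fix a number $\theta_0\ge0$, with $G(\theta_0)>0$, such that

$$K\ge\theta_0D\quad\text{for every choice of the attacker when }x=0. \tag{5}$$

The value $\theta_0=0$ is always valid. For the largest valid value, $G(\theta_0)$ is the probability that the undefended system is attacked at all.

Let NETG$(G,\theta_0)$ be the class of instances with rational data that satisfy (4) and (5). We count $\max_k(\bar u_k-\alpha_k)$ as part of the input length, since the log-odds of a probability written with $b$ bits is $O(b)$.

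Finally, let $\hat G$ be the greatest convex function below $G$ on $[\theta_0,\infty)$, and define

$$\rho=\sup\{G(t)/\hat G(t):\ t\ge\theta_0,\ G(t)>0\}\in[1,\infty]. \tag{6}$$

Thus $\rho=1$ exactly when $G$ is convex on $[\theta_0,\infty)$.

**REMARK 1.** Consider the logistic distribution $G(t)=\sigma((\mu-t)/s)$, with $s>0$. An isolated path with fixed log-odds and fixed damage $w$ is attempted with probability $\sigma((\mu-K/w)/s)$, where $K$ is affine in $x$. The game therefore generates the logit deterrence curves that NETO postulates. For this distribution, $\rho=1$ if and only if $G(\theta_0)\le1/2$. Direct calculation gives $\rho\approx1.11$ when $G(\theta_0)=0.9$.

## 3. Algorithmic Development

We first establish the convexity result, then derive a single-level program, and finally solve a special case explicitly.

### 3.1. Hidden Convexity

**3.1.1. Reformulation.** We let the attacker choose log-odds in place of efforts. The next result makes its feasible set independent of $x$.

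**PROPOSITION 1.** *Under (4), every best response has $u_k\ge\alpha_k$ for all $k\in T$.*

**PROOF.** Fix $k\in T$ and all decisions on other events. Because $D$ is affine in $p_k$, the gain from pursuing $k$ is $S\sigma(u_k)-\kappa_k-\gamma_ke_k$ for some constant $S$. This gain is nonnegative at a best response, so $S\sigma(u_k)\ge\kappa_k$. If $u_k<\alpha_k$, additional effort is feasible and has marginal value

$$S\sigma(u_k)(1-\sigma(u_k))-\gamma_k>\kappa_k(1-\sigma(\alpha_k))-\gamma_k\ge0.$$

This contradicts optimality. □

Define a *plan* to be a pair $a=(T,u)$ with $u_k\in[\alpha_k,\bar u_k]$ for $k\in T$. Every plan is feasible for every $x\ge0$, and

$$D(x,a)=\sum_{\ell\subseteq T}\delta_\ell e^{-h_\ell\cdot x}\prod_{k\in\ell}\sigma(u_k),\qquad K(x,a)=\sum_{k\in T}\big[\kappa_k+\gamma_k(u_k-\alpha_k+\beta_k\cdot x)\big]. \tag{7}$$

By Proposition 1, restricting the attacker to plans leaves the game unchanged. The reformulated game has three properties.

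- (P1) The set of plans does not depend on $x$ and contains a plan with $D=K=0$. Best responses exist, and $0\le D\le W$.
- (P2) For each plan, $D$ is convex in $x$ and $K$ is concave in $x$.
- (P3) $K(x,a)\ge\theta_0D(x,a)$ for all $x$ and $a$.

Property (P3) follows from (5), because resources can only raise $K$ and lower $D$ in (7).

**3.1.2. An Equivalent Zero-Sum Problem.** The surplus of type $\theta$ is

$$V(x,\theta)=\max_a\{\theta D(x,a)-K(x,a)\}.$$

The envelope $\hat G$ is convex, nonnegative, and tends to zero, so it is nonincreasing. It is also continuous at $\theta_0$. Indeed, for $0<c<G(\theta_0)$ and small $d>0$, the convex function $c(1-(t-\theta_0)/d)_+$ lies below $G$. Consequently,

$$\hat G(t)=\int(\theta-t)_+\,d\nu(\theta)\qquad\forall t\ge\theta_0, \tag{8}$$

where $\nu$ is the nonnegative measure on $(\theta_0,\infty)$ for which $\nu((t,\infty))$ is minus the right derivative of $\hat G$ at $t$.

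**THEOREM 1.** *Consider any game with a convex set $X$ that satisfies (P1)–(P3), in particular any instance of NETG$(G,\theta_0)$. The function*

$$\hat R(x)=\int V(x,\theta)\,d\nu(\theta)$$

*is convex. If $\rho<\infty$, then $\hat R\le R\le\rho\hat R$ on $X$. In particular, if $G$ is convex on $[\theta_0,\infty)$, then $R=\hat R$, and every local minimum of the risk is global.*

**PROOF.** For $\theta\ge0$, (P1) and (P2) show that $V(\cdot,\theta)$ is a maximum of convex functions. Hence $\hat R$ is convex.

Now fix $x$. The function $V(x,\cdot)$ is a maximum of affine functions with slopes in $[0,W]$, and by (P1) and (P3) it vanishes on $(-\infty,\theta_0]$. Its second derivative is therefore a nonnegative measure $m_x$ on $[\theta_0,\infty)$, of mass at most $W$, and

$$V(x,\theta)=\int(\theta-t)_+\,dm_x(t). \tag{9}$$

The damage of any best response is a subgradient of $V(x,\cdot)$ at $\theta$. It thus equals $m_x(\{t:t<\theta\})$ for all but countably many $\theta$. Since the type has no atoms, Tonelli's theorem gives

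$$R(x)=\int G(t)\,dm_x(t). \tag{10}$$

Next, let $H(t)=\int(\theta-t)_+\,d\nu_H(\theta)$ for any $\sigma$-finite measure $\nu_H$ on $(0,\infty)$. Integrating (9) yields

$$\int V(x,\theta)\,d\nu_H(\theta)=\int H(t)\,dm_x(t). \tag{11}$$

By (8), it follows that $\hat R(x)=\int\hat G\,dm_x$. Comparing this with (10) and using $\hat G\le G\le\rho\hat G$ completes the proof. □

When $G$ has a nonincreasing density $\varphi$ on $[\theta_0,\infty)$, the defender should thus minimize the attacker's surplus, weighting types by $-d\varphi$ in place of their probabilities.

**REMARK 2.** Theorem 1 also applies when $T$ must belong to a family that is closed under taking subsets, because the proof of Proposition 1 is unchanged. This covers an attacker who can strike only one target and is displaced by its defense. Convexity is also preserved by summing over independent organizations. It is preserved by averaging over private information about costs, provided that the hypotheses hold conditionally on that information.

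### 3.2. Algorithm A: A Single-Level Convex Program

**3.2.1. Finite Effort Menus.** Suppose for now that each $u_k$ is restricted to a menu $u_k^1<u_k^2<\cdots$ of finitely many values in $[\alpha_k,\bar u_k]$. Introduce a *barrier* $f=(k,t)$ for each menu value, with positive cost

$$c_{(k,1)}(x)=\kappa_k+\gamma_k(u_k^1-\alpha_k+\beta_k\cdot x),\qquad c_{(k,t)}(x)=\gamma_k(u_k^t-u_k^{t-1})\quad(t\ge2).$$

Introduce a *term* $g$ for each path $\ell$ and each choice of menu indices $(t_k)_{k\in\ell}$. With the convention $\sigma(u_k^0)=0$, its weight and barrier set are

$$w_g(x)=\delta_\ell e^{-h_\ell\cdot x}\prod_{k\in\ell}\big[\sigma(u_k^{t_k})-\sigma(u_k^{t_k-1})\big],\qquad P_g=\{(k,t):k\in\ell,\ t\le t_k\}.$$

The attacker's surplus under these menus is

$$V^{\rm m}(x,\theta)=\max_{F}\Big\{\theta\sum_{g:P_g\subseteq F}w_g(x)-\sum_{f\in F}c_f(x)\Big\}, \tag{12}$$

where $F$ ranges over all sets of barriers. To see this, note that if $F$ contains $(k,t)$ but omits an earlier barrier of event $k$, then deleting $(k,t)$ improves it. The remaining sets correspond to plans, and their weights and costs telescope to (7).

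**3.2.2. Splitting the Losses.** Let $H$ be convex, nonincreasing, and Lipschitz on $[0,\infty)$, with limit zero. Let $\nu_H$ be its representing measure, as in (8). For $b,c\ge0$, put

$$\Psi(b,c)=\int(\theta b-c)_+\,d\nu_H(\theta).$$

This function is jointly convex and Lipschitz. It equals $bH(c/b)$ for $b>0$ and zero for $b=0$. Consider the convex program

$$\text{(CP):}\qquad\min\ \sum_f\Psi\big(b_f,c_f(x)\big) \tag{13}$$

$$\text{subject to}\qquad\sum_{f\in P_g}z_{gf}\ge w_g(x)\quad\forall g,\qquad b_f=\sum_{g:f\in P_g}z_{gf}\quad\forall f,\qquad z\ge0,\quad x\in X. \tag{14}$$

The variables $z$ divide each loss among the barriers that guard it. The next proof uses the lexicographically optimal base of Fujishige (1980).

**PROPOSITION 2.** *For fixed $x\in X$, the minimum of (13) subject to (14) equals $\int V^{\rm m}(x,\theta)\,d\nu_H(\theta)$.*

**PROOF.** We suppress $x$. Any feasible $z$ satisfies $\sum_{g:P_g\subseteq F}w_g\le b(F)$ for every $F$. Hence

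$$V^{\rm m}(\theta)\le\sum_f(\theta b_f-c_f)_+\qquad\forall\theta\ge0. \tag{15}$$

It suffices to find a single $z$ that makes (15) tight for every $\theta\ge0$, and then to integrate.

Among the vectors $z\ge0$ with $\sum_fz_{gf}=w_g$ for all $g$, choose one that minimizes $\sum_fb_f^2/c_f$. If $z_{gf}>0$, then $f$ minimizes $b_f/c_f$ over $P_g$, since otherwise a small transfer would lower this sum.

Given $\theta$, let $F=\{f:\theta b_f>c_f\}$. Whenever $f\in F$ and $z_{gf}>0$, the preceding observation gives $P_g\subseteq F$. Therefore $b(F)=\sum_{g:P_g\subseteq F}w_g$. Substituting this $F$ in (12) gives equality in (15). □

For logistic $G$ with $G(\theta_0)\le1/2$, take $H=G$ on $[\theta_0,\infty)$. The split in the proof has $c_f\ge\theta_0b_f$, because $V^{\rm m}(\theta_0)=0$. Each nonzero summand of (13) is then $b_f\,\sigma((\mu-c_f(x)/b_f)/s)$. The game is thus represented exactly by separate logit curves, provided that the loss assigned to each curve is optimized along with the allocation.

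**3.2.3. Statement of the Algorithm.** Suppose that $\rho<\infty$, and let $\epsilon>0$.

**Step 1. Envelope.** Choose $H$ as in §3.2.2, computable in polynomial time, with $|H-\hat G|\le\epsilon/(6\rho)$ on $[\theta_0,\infty)$.

**Step 2. Menus.** Choose a rational $\eta>0$ with $\eta H(0)\le\epsilon/(6\rho)$. Give event $k$ the menu $\{\alpha_k,\alpha_k+\eta,\dots\}\cap[\alpha_k,\bar u_k]$.

**Step 3. Solution.** Find a feasible solution of CP within $\epsilon W/(6\rho)$ of optimality, and return its allocation $\bar x$.

**THEOREM 2.** *Fix $G$ and $\theta_0$ with $\rho<\infty$.*

*(a) For each fixed $\epsilon>0$, Algorithm A runs in polynomial time on NETG$(G,\theta_0)$ and returns $\bar x\in X$ with*

$$R(\bar x)\le\rho R^*+\epsilon W.$$

*(b) If $G$ is logistic with rational parameters and $G(\theta_0)\le1/2$, then $R(\bar x)\le R^*+\epsilon W$, and the time is polynomial in the input length and $1/\epsilon$. If, in addition, the attacker is restricted to finite menus listed in the input, the time is polynomial in the input length and $\log(1/\epsilon)$.*

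**PROOF.** We first justify Step 1. By (8), $\int(\theta-\theta_0)\,d\nu\le1$. Restricting $\nu$ to a large compact subinterval of $(\theta_0,\infty)$ therefore changes (8) by a uniformly small amount. So does replacing the restricted measure by finitely many suitable rational atoms with rational masses. This gives a piecewise linear $H$ that depends only on $G$, $\theta_0$, and $\epsilon$. In case (b), we instead take $H=G$ to the right of $\mu$ and its tangent line at $\mu$ to the left. This choice has no error and does not depend on $\epsilon$.

Next, round each log-odds of a best response down to the menu. The cost does not increase. Since $(\ln\sigma)'\le1$, each path retains at least a fraction $e^{-3\eta}$ of its damage. Thus

$$0\le V(x,\theta)-V^{\rm m}(x,\theta)\le3\eta\theta W\qquad\forall\theta\ge0.$$

Because $\int\theta\,d\nu_H=H(0)$, the integrals of $V$ and $V^{\rm m}$ against $\nu_H$ differ by at most $3\eta H(0)W\le\epsilon W/(2\rho)$, always in the same direction. By (11), the integral of $V$ differs from $\hat R$ by at most $\epsilon W/(6\rho)$. Proposition 2 now gives

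$$\hat R(\bar x)\le\inf_X\hat R+\frac{\epsilon W}{\rho}\Big(\frac26+\frac12+\frac16\Big)\le R^*+\frac{\epsilon W}{\rho}.$$

Theorem 1 yields the stated guarantee.

The size of CP is polynomial in the input length and $1/\eta$, because paths have at most three events. To solve it, we use the following result (Grötschel et al. 1988, §4.3). Given a weak membership oracle for a convex body, together with an inner and an outer ball, a linear function can be weakly optimized over the body in time polynomial in the encoding length of the data and of the tolerance.

Eliminate $b$, impose the harmless bounds $z_{gf}\le3W$, and take a bounded portion of the epigraph of (13). A small positive $x$ with all $z_{gf}=2W$ provides an inner ball. All functions involved are computable in polynomial time and have Lipschitz constants of polynomial encoding length, which provides the oracle. Moving the output slightly toward the center of the inner ball makes it exactly feasible. When menus are supplied, Step 2 is omitted, and in case (b) the tolerance then enters only through its logarithm. □

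### 3.3. Special Case: Dedicated Countermeasures

Lunday et al. (2010) proposed using their model to validate funding priorities. Priorities are most useful when an increase in the budget never requires money to be withdrawn from an event. We establish this property in the following setting.

- Consequences are fixed: $h_\ell=0$ for all $\ell$.
- Each event $k$ has its own countermeasure $x_k$, measured so that it adds $x_k$ to the cost of pursuing $k$ in (7).
- The only constraints are $x\ge0$ and $\sum_k\pi_kx_k\le B$, with $\pi_k>0$.
- $G$ has a density $\varphi$ that is continuous and strictly decreasing on $[\theta_0,\infty)$.

Number the events so that $\pi_1\ge\pi_2\ge\cdots$, and put $E_k=\{1,\dots,k\}$ and $E_0=\emptyset$. Let $U(Y,\theta)$ be the surplus of type $\theta$ against the undefended system when it may pursue only events in $Y$. For $\zeta>0$, define

$$\tau_k(\zeta)=\min\{t\ge\theta_0:\varphi(t)\le\zeta\pi_k\},\qquad x_k(\zeta)=U(E_k,\tau_k)-U(E_{k-1},\tau_k). \tag{16}$$

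In words, each event is made more expensive by its marginal value to a cutoff type. The rule applies the greedy vectors of Edmonds (1970) and Shapley (1971), with a different type for each coordinate.

**THEOREM 3.** *Under (4), (5), and the four conditions above, $x(\zeta)$ is optimal for the budget $B=\pi\cdot x(\zeta)$. Every budget $B>0$ arises in this way, and each $x_k(\zeta)$ is nonincreasing in $\zeta$. Hence there are optimal allocations that are coordinatewise nondecreasing in the budget.*

**PROOF.** For $k\notin Y$, let $\Delta_k(Y,\theta)=U(Y\cup\{k\},\theta)-U(Y,\theta)\ge0$. Following Topkis (1978), we first show that $\Delta_k$ is nondecreasing in $Y$ and in $\theta\ge0$.

Identify a plan with its probability vector $p$. Plans are closed under the coordinatewise maximum $\vee$ and minimum $\wedge$. The cost is separable in $p$, and the damage is nondecreasing and supermodular. Let $Y\subseteq Y'$, $k\notin Y'$, and $0\le\theta\le\theta'$. Take $p$ optimal for $(Y\cup\{k\},\theta)$ and $p'$ optimal for $(Y',\theta')$. Then

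$$\theta'[D(p\vee p')-D(p')]\ge\theta[D(p)-D(p\wedge p')].$$

The plans $p\vee p'$ and $p\wedge p'$ have the same total cost as $p$ and $p'$. They are supported on $Y'\cup\{k\}$ and $Y$, respectively. Hence $\Delta_k(Y',\theta')\ge\Delta_k(Y,\theta)$.

Now fix $\zeta$. We have $\tau_1\le\tau_2\le\cdots$, so $Y_\theta=\{k:\tau_k<\theta\}$ is one of the sets $E_j$. For $x\ge0$,

$$V(x,\theta)=\max_Y\{U(Y,\theta)-x(Y)\}.$$

Let $\Gamma=\int U(Y_\theta,\theta)\,d\nu(\theta)$, which is at most $R(0)$. Theorem 1 and the identity $\nu((t,\infty))=\varphi(t)$ give

$$R(x)\ge\Gamma-\sum_k\varphi(\tau_k)x_k\ge\Gamma-\zeta\,\pi\cdot x\qquad\forall x\ge0. \tag{17}$$

We claim that both inequalities are tight at $x=x(\zeta)$. If $\varphi(\tau_k)<\zeta\pi_k$, then $\tau_k=\theta_0$, and $x_k=0$ by (5). This settles the second inequality. For the first, fix $\theta>\theta_0$ and put $d_k=\Delta_k(E_{k-1},\theta)$. For every $Y$,

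$$U(Y,\theta)=\sum_{k\in Y}\Delta_k(Y\cap E_{k-1},\theta)\le d(Y),$$

with equality for $Y=Y_\theta$. Monotonicity in the type gives $d_k\ge x_k$ for $k\in Y_\theta$ and $d_k\le x_k$ otherwise. Thus $Y_\theta$ maximizes $U(Y,\theta)-x(Y)$, which proves the claim. By (17), no allocation of equal or lower cost has smaller risk.

Finally, $\tau_k(\zeta)$ is continuous and nonincreasing, and hence so is $x_k(\zeta)$. For large $\zeta$, we have $x(\zeta)=0$. As $\zeta\to0$, we have $\tau_1\to\infty$ and $\sum_kx_k(\zeta)\ge U(E,\tau_1)\to\infty$. Every positive budget is therefore attained. □

**REMARK 3.** As an illustration, let event 2 be a capability that permits attacks 1 and 3, so that the paths are $\{2,1\}$ and $\{2,3\}$. Take $\alpha_k=\bar u_k=0$, $\kappa_k=1$, $\gamma_k=1/2$, $\delta_\ell=4$, $\pi=(4,2,1)$, and $G(t)=e^{-t}$ for $t\ge0$. Then

$$U(E_1,\theta)=0,\qquad U(E_2,\theta)=(\theta-2)_+,\qquad U(E_3,\theta)=(2\theta-3)_+.$$

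By (16), the first $1+\ln2$ units of budget go to event 3. Thereafter, $x_2$ and $x_3$ rise at equal rates. Event 1 is never funded.

## 4. Optimality of the Approximation Ratio

We now show that the factor $\rho$ in Theorem 2 cannot be reduced. We rely on the following form of the label cover theorem (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity).

*For every $\delta>0$, there are finite alphabets $\Sigma$ and $\Sigma'$ for which the following problem is NP-hard. The input is a biregular bipartite graph with sides $\mathcal U$ and $\mathcal V$ and a map $P_{uv}:\Sigma\to\Sigma'$ for each edge. A labeling satisfies the edge $uv$ if $P_{uv}$ sends the label of $u$ to the label of $v$. One must distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a fraction $\delta$.*

### 4.1. A Gap Problem for Divisible Budgets

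We test labels against random subsets, in the spirit of the coverage reductions of Feige (1998) and Barman et al. (2020). A divisible budget can be concentrated to any degree, so we sample at several scales, of which a given allocation can exploit only a few.

**PROPOSITION 3.** *Fix rational $\lambda,\eta\in(0,1)$. Given nonnegative rational vectors $q_i$ and positive rational probabilities $\omega_i$ summing to one, let $Z(x)=q_i\cdot x$, where $i$ is drawn with probability $\omega_i$. Let $X=\{x\ge0:\sum_jx_j\le1\}$. It is NP-hard to distinguish the following cases.*

- *(Yes) For some $x\in X$, $Z(x)$ equals 1 with probability $\lambda$ and 0 otherwise.*
- *(No) For every $x\in X$, $\Pr(Z(x)>\lambda+\eta)\le\eta$.*

**PROOF.** The notation introduced here is local to the proof. Put $L=\lceil15/\eta^3\rceil$ and $M_0=1$. For $r=1,\dots,L$, put

$$N_r=LM_{r-1}^2,\qquad M_r=LN_r.$$

Let $k=N_L$, and take a label cover instance with $\delta=1/k$. All of these numbers are constants.

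*Construction.* There is a variable $x_{t,a}$ for each tuple $t\in\mathcal U^k$ and each $a\in\Sigma^k$. Write $y_{t,a}=|\mathcal U|^kx_{t,a}$ and $m(t)=\sum_ay_{t,a}$. For $x\in X$ and uniform $t$, we have $\mathbb E\,m(t)\le1$.

A *probe* of $v\in\mathcal V$ is a random pair $(t,j)$. The index $j$ is uniform in $\{1,\dots,k\}$, the vertex $t_j$ is a uniform neighbor of $v$, and the other coordinates of $t$ are independent and uniform. If $v$ is uniform, then by biregularity $t$ is uniform and independent of $j$. Moreover, given $(t,j)$, the vertex $v$ is a uniform neighbor of $t_j$.

To generate a linear form, independently choose a uniform scale $r\in\{1,\dots,L\}$, a uniform $v\in\mathcal V$, and a set $S\subseteq\Sigma'$ that contains each label independently with probability $\lambda$. Draw $N_r$ independent probes of $v$, and let $Z$ be the average over these probes of

$$\sum_ay_{t,a}\,\mathbf 1\{P_{t_jv}(a_j)\in S\}. \tag{18}$$

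This experiment has polynomially many outcomes. They define the vectors $q_i$ and the probabilities $\omega_i$.

*Completeness.* Given a labeling that satisfies all edges, set $y_{t,a}=1$ when $a$ lists the labels of $t$, and $y_{t,a}=0$ otherwise. Then $Z$ is the indicator that $S$ contains the label of $v$.

*Soundness.* Suppose that no labeling satisfies more than a fraction $\delta$ of the edges, and fix $x\in X$. At scale $r$, call $t$ *light* if $m(t)\le M_{r-1}$, *heavy* if $m(t)>M_r$, and *medium* otherwise. Write $Z=Z_{\rm l}+Z_{\rm m}+Z_{\rm h}$ according to the classes of the probes.

By Markov's inequality and a union bound, $\Pr(Z_{\rm h}>0\mid r)\le N_r/M_r=1/L$. Each tuple is medium at no more than one scale, so $\mathbb E Z_{\rm m}\le1/L$.

To bound $Z_{\rm l}$, condition on $r$ and put $M=M_{r-1}$. Let $y'$ and $m'$ agree with $y$ and $m$ on light tuples and vanish elsewhere. For $b\in\Sigma'$, define

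$$\psi_v(b)=\mathbb E\Big[\sum_ay'_{t,a}\mathbf 1\{P_{t_jv}(a_j)=b\}\ \Big|\ v\Big].$$

Then $\psi_v(\Sigma')=\mathbb E[m'(t)\mid v]\le M$, and $Z_{\rm l}$ has mean $\lambda\,\mathbb E\,m'(t)\le\lambda$. By the law of total variance, its variance is the sum of three contributions.

(i) Given $v$ and $S$, the variable $Z_{\rm l}$ is an average of $N_r$ independent variables in $[0,M]$, with mean $\psi_v(S)$. This contributes at most $M^2/N_r$.

(ii) Given $v$, the variance of $\psi_v(S)$ is at most $\sum_b\psi_v(b)^2\le M\psi_v(b_v)$, where $b_v$ maximizes $\psi_v$. Give each $v$ the label $b_v$. Let $s(u)$ be the largest fraction of edges at $u$ that one label for $u$ can then satisfy. The hypothesis gives $\mathbb E\,s(u)\le\delta$, and so

$$\mathbb E\,\psi_v(b_v)\le\mathbb E\,[m'(t)s(t_j)]\le M\delta.$$

This contributes at most $M^2\delta$.

(iii) The remaining contribution is $\lambda^2\operatorname{Var}\psi_v(\Sigma')$. Put $g_j(u)=\mathbb E[m'(t)\mid t_j=u]$, so that $\psi_v(\Sigma')=\mathbb E[g_j(t_j)\mid v]$. For uniform $t$, the centered functions $g_1(t_1),\dots,g_k(t_k)$ are projections of $m'$ onto mutually orthogonal subspaces. The inequalities of Jensen and Bessel give

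$$\operatorname{Var}\psi_v(\Sigma')\le\frac1k\sum_{j=1}^k\operatorname{Var}g_j(t_j)\le\frac{M^2}{k}.$$

Each contribution is at most $1/L$. Applying Markov's inequality to $Z_{\rm m}$ and Chebyshev's inequality to $Z_{\rm l}$, each with deviation $\eta/2$, we obtain

$$\Pr(Z>\lambda+\eta)\le\frac1L+\frac2{L\eta}+\frac{12}{L\eta^2}\le\eta.\qquad\square$$

### 4.2. The Matching Lower Bound

**THEOREM 4.** *Fix $G$, $\theta_0$, and a constant $\rho'$ with $1\le\rho'<\rho$. There is an $\epsilon>0$ such that, unless P = NP, no polynomial-time algorithm returns, for every instance of NETG$(G,\theta_0)$, an allocation $x\in X$ with*

$$R(x)\le\rho'R^*+\epsilon W.$$

*This holds even for nested event trees with one target, one outcome, no consequence-related resources, and only a budget constraint.*

**PROOF.** The value $\hat G(t)$ is the infimum of the heights at $t$ of the chords of $G$ over $[\theta_0,\infty)$. By (6) and continuity, there are rational numbers $t_2>t_1>\theta_0$ and $\lambda\in(0,1)$ such that

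$$G\big(t_1+\lambda(t_2-t_1)\big)>\rho'A,\qquad\text{where }A=(1-\lambda)G(t_1)+\lambda G(t_2).$$

Choose a rational $\eta>0$ and an $\epsilon>0$ so small that

$$A'\equiv(1-\eta)\,G\big(t_1+(\lambda+\eta)(t_2-t_1)\big)>\rho'A+8\epsilon.$$

Take an instance from Proposition 3. For each $i$, create a capability whose path consists of three events and has loss $8\omega_i$. Give each of these events

$$\alpha_k=\bar u_k=0,\qquad\kappa_k=t_1\omega_i/3,\qquad\gamma_k=\kappa_k/2.$$

Set $\beta_k=6(t_2-t_1)q_i/t_1$ for the middle event and $\beta_k=0$ for the other two.

The paths are disjoint. By (7), pursuing path $i$ causes damage $\omega_i$ and costs $\omega_i[t_1+(t_2-t_1)q_i\cdot x]$. Thus (4) and (5) hold, $W=8$, and

$$R(x)=\mathbb E\,G\big(t_1+(t_2-t_1)Z(x)\big).$$

In the Yes case, $R^*\le A$, so the supposed algorithm returns an $x$ with $R(x)<A'$. Since $G$ is nonincreasing, this forces $\Pr(Z(x)>\lambda+\eta)>\eta$. That inequality can be checked in polynomial time and never holds in the No case. □

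**REMARK 4.** The same construction shows that small probabilities do not make NETO tractable. Take $\lambda=1/2$, and let $Z'$ be defined like $Z$ with $S$ replaced by its complement. Then $Z'$ has the same distribution as $Z$. Fix any rational $\alpha$, however negative. In the tree above, use the intent logit $\alpha-Z$, the outcome logit $\alpha-Z'$, a common constant capability probability, and nonbinding probability bounds.

The NETO risk is proportional to $\mathbb E[\sigma(\alpha-Z)\sigma(\alpha-Z')]$. In the Yes case, some allocation makes this expectation equal to $\sigma(\alpha)\sigma(\alpha-1)$. In the No case, it is always at least $(1-2\eta)\sigma(\alpha-\tfrac12-\eta)^2$. Strict concavity of $\ln\sigma$ makes the latter value larger for small $\eta$. Hence NETO has no polynomial-time approximation scheme unless P = NP.

## 5. Discussion and Recommendations

For the game studied here, the shape of the defender's uncertainty about the attacker's motivation determines the worst-case approximability of resource allocation. If the survival function is convex wherever attacks can pay, the risk is convex. Otherwise, Theorems 2 and 4 show that replacing the survival function by its convex envelope achieves the best polynomial-time ratio, up to a small additive error and unless P = NP. For logistic motivation, the boundary lies at a baseline attack probability of one half. Below that boundary, and under our assumptions, tractability is a reason to model the attacker as an optimizer.

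The assumptions deserve emphasis. Under the setup condition, an attacker who proceeds offsets the countermeasures it faces, so countermeasures work through deterrence. The attacker's gain is proportional to the defender's loss, so the model does not cover arbitrary disagreement about the relative values of targets. A hard attacker budget is also excluded, since it would make the set of plans depend on the allocation. We have reported no computational experiments.

Further research could examine how far these restrictions can be relaxed, and whether convexity survives strategic interaction among terrorist organizations. For applications, we recommend eliciting first whether the density of the attacker's motivation is nonincreasing over the relevant range. When it is, solving CP provides both an allocation and a bound on its distance from global optimality.
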